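# The Exact Depth–Accuracy Trade-off of Convolutional Neural Operators for Prediction Horizons of Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback for a time-varying delay $D$ needs the horizon $\psi$ that solves $\psi(t)=D(t+\psi(t))$. Neural operators have recently been used to approximate $D\mapsto\psi$ on bounded time windows, with no bound on their size. We determine the size required when $D$ takes values in an interval of length $\Delta$ and $\dot D\le 1-\nu$. Among convolutional operators with $n$ layers of $b$ fixed taps and arbitrary continuous pointwise layers, the smallest worst-case error over the whole time axis is exactly $\Delta/(2b^n+2)$. An explicit ReLU network with $O(b/\nu)$ channels attains it, and for large $n$ at least $1/\nu$ channels are necessary to do so. For $b=2$, twice as many tapped layers give the same error with an absolute number of channels. Accuracy $\epsilon$ therefore costs $\Theta(\log(\Delta/\epsilon))$ weights. In contrast, Fourier neural operators and DeepONets on a window of length $T$ need size at least of order $T\epsilon^{-1/\kappa}$, even for delays with $\kappa$ uniformly bounded derivatives. One sufficiently deep network makes the linear output-feedback predictor globally exponentially stable, with no training or reinitialization.

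## 1. Introduction

Predictor feedback compensates an input delay by feeding back the state at the moment when the current input will reach the plant. For a time-varying delay, finding that moment means inverting $t\mapsto t-D(t)$ [2]. Bhan, Krstić and Shi [1] view this inversion as an operator $\Psi:D\mapsto\psi$. They obtain a neural approximation on compact sets from a universal approximation theorem, and they train a Fourier neural operator (FNO) [3]. Their stability theorem needs accuracy for all time, while their approximation results hold on bounded windows. They bridge the gap by reinitialization, and remark that the network may have to grow with the window.

We ask how large a neural operator for $\Psi$ must be, and whether it must grow with the window at all. Regularity alone does not decide this, since some Lipschitz operators require exponentially large networks [5]. Bisection is fast, but it reads $D$ at points that depend on $D$. A convolution reads its input at fixed offsets, and accuracy $\epsilon$ then requires about $1/\epsilon$ samples for each value of $\psi$.

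The closest quantitative results concern transport equations. Indeed, $\psi=u(1,\cdot)$, where $u$ solves the inviscid Burgers equation $u_\tau=uu_t$ with $u(0,\cdot)=D$, and the rate bound on $D$ excludes shocks up to $\tau=1$. Lanthaler and Stuart [5] obtain networks of size algebraic in $1/\epsilon$ for Hamilton–Jacobi equations. Lanthaler et al. [6] obtain size $O(\log^2(1/\epsilon))$ for Burgers' equation, including shocks, for the one-parameter family of translated sinusoids. Franco et al. [7] synthesize Fourier series by convolutional networks of logarithmic depth whose width grows with the number of modes. We obtain logarithmic size on a full infinite-dimensional class of inputs, in the shock-free regime.

Our contributions are the following.

- *We prove that FNOs and DeepONets must grow with the window.* Their size is at least linear in $T$ and algebraic in $1/\epsilon$ on classes of finite smoothness (Theorem 1).
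- *We find the exact minimax error of convolutional operators with finitely many taps.* The optimal network is explicit. For fixed $b$ and large depth, its width is optimal up to a constant factor (Theorem 2).
- *We remove the rate bound from the size.* The optimal number of weights is $\Theta(\log(\Delta/\epsilon))$ with absolute constants (Theorem 3 and Corollary 1).
- *We close the loop with a single network.* An explicit depth suffices for global exponential stability (Theorem 4).

Several ingredients are borrowed. Our starting formula is a discrete form of Brenier's transport-collapse representation [8]. Its fast evaluation is modeled on conflict-free routing of order-preserving maps [9], and uses dilated convolutions [10] and iterated piecewise affine maps in the spirit of [11]. Theorem 3 uses Smale's solenoid [12] as a memory. The use of the Borsuk–Ulam theorem for lower bounds follows [13].

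**Notation:** We write $x^+=\max\{x,0\}$ and $\operatorname{sat}(x)=\min\{x^+,1\}$. A map is *PA* if it is continuous and piecewise affine with finitely many pieces. We use the Borsuk–Ulam theorem in this form: for every continuous $E:[-1,1]^{m+1}\to\mathbb R^m$, there is an $x$ with $E(x)=E(-x)$ and $x_i=1$ for some $i$.

## 2. Output-feedback control problem

Consider the plant

$$\dot Z(t)=AZ(t)+BU(\phi_1(t)),\qquad Y(t)=CZ(\phi_2(t)),\tag{1}$$

where $\phi_i(t)=t-D_i(t)$. Fix $0<\underline D<\overline D$ and $0<\nu<1$, and set

$$\Delta=\overline D-\underline D,\qquad q=\lceil 1/\nu\rceil .$$

Let $\mathcal D$ be the set of continuous functions $D:\mathbb R\to\mathbb R$ that satisfy the following two assumptions.

**Assumption 1.** $\underline D\le D(t)\le\overline D$ for all $t$.

**Assumption 2.** $D(t')-D(t)\le(1-\nu)(t'-t)$ for all $t\le t'$.

These correspond to the bounds $\pi_0^*=\underline D$, $1/\pi_1^*=\overline D$ and $\pi_2^*=\nu$ of [1]. We impose no common bound on how fast a delay may decrease.

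Given an approximate horizon $\hat\psi$ for $D_1$, the controller of [1] is

$$
\begin{aligned}
\dot\xi(t)&=\phi_2'(t)\big[A\xi(t)+BU(\phi_1(\phi_2(t)))+L(Y(t)-C\xi(t))\big],\\
\hat Z(t)&=e^{AD_2(t)}\xi(t)+\int_{\phi_2(t)}^t e^{A(t-s)}BU(\phi_1(s))\,ds,\\
U(t)&=Ke^{A\hat\psi(t)}\hat Z(t)+K\int_t^{t+\hat\psi(t)}e^{A(t+\hat\psi(t)-s)}BU(\phi_1(s))\,ds .
\end{aligned}\tag{2}
$$

Here $A+BK$ and $A-LC$ are Hurwitz. If $\hat\psi$ exceeds the true horizon, the last integral calls for future inputs. We therefore seek an approximation that is uniform in time and can be taken from below.

## 3. Approximation schemes for the prediction horizon

**Definition 1 (Horizon operator and error).** For $D\in\mathcal D$ and $\phi(t)=t-D(t)$, let $\psi(t)=\Psi(D)(t)=\phi^{-1}(t)-t$. This is the unique solution of $\psi=D(t+\psi)$. The error of an operator $\hat\Psi$ is

$$\mathcal E(\hat\Psi)=\sup_{D\in\mathcal D}\ \sup_{t\in\mathbb R}\ |\hat\Psi(D)(t)-\Psi(D)(t)| .$$

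Our networks will evaluate the following sum exactly.

**Lemma 1.** *Let $N\ge1$, $h=\Delta/(N+1)$ and $y_k=\underline D+(k+1)h$. Define*

$$\Psi_N(D)(t)=\underline D+h\sum_{k=0}^{N-1}\operatorname{sat}\Big(q\,\frac{D(t+y_k)-y_k}{h}\Big).\tag{3}$$

*Then $\psi(t)-h\le\Psi_N(D)(t)\le\psi(t)$ for all $D\in\mathcal D$ and all $t$.*

The proof is in Appendix A. It also shows that the terms with $y_k\ge\psi(t)$ vanish. Thus, on $\mathcal D$, the operator $\Psi_N$ needs no more preview of the delay than $\Psi$ does.

### 3.1. Fourier neural operator and DeepONet approximation

Consider operators of the form

$$\hat\Psi(D)(t)=F\big(t,D(t),E(D)\big),\qquad t\in[0,T],\tag{4}$$

where $F$ is arbitrary and $E:\mathcal D\to\mathbb R^m$ is continuous in the supremum norm.

An FNO with $n_F$ layers, $d_c$ channels, frequencies $|k|\le k_{\max}$ and continuous activations has this form with $m=n_Fd_c(2k_{\max}+1)$. One lets $E$ list all retained Fourier coefficients, after which every remaining operation is pointwise. A DeepONet [4] with $m$ branch outputs also has this form.

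**Theorem 1.** *Fix an integer $\kappa\ge1$ and $R>0$. There is $c=c(\underline D,\overline D,\nu,\kappa,R)>0$ with the following property. For every $T\ge2\overline D$ and every operator (4), there are $t\in[0,T]$ and a smooth $D\in\mathcal D$, with $\|D^{(i)}\|_\infty\le R$ for $1\le i\le\kappa$, such that*

$$|\hat\Psi(D)(t)-\Psi(D)(t)|\ge c\,\min\Big\{1,\Big(\frac{T}{m+1}\Big)^{\kappa}\Big\}.$$

Hence accuracy $\epsilon<c$ requires $m+1\ge T(c/\epsilon)^{1/\kappa}$.

*Proof.* Let $d=(\underline D+\overline D)/2$ and $J=\lfloor T/(2d)\rfloor\ge T/(4d)$. Divide each block $[(2j+1)d,(2j+2)d]$, $0\le j<J$, into $\lceil(m+1)/J\rceil$ equal cells. The cell length $\ell$ satisfies

$$\min\{d/2,\ T/(8(m+1))\}\le\ell\le d .$$

Choose $m+1$ cells, with midpoints $s_i$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$. For $x\in[-1,1]^{m+1}$, set

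$$D_x(s)=d+\eta\sum_i x_i\,\chi\big((s-s_i)/\ell\big),\qquad \eta=c_0\ell^\kappa .$$

Since $\ell\le d$, we can choose $c_0$ independently of $T$ and $m$ so that $\eta\le\ell/4$ and every $D_x$ is in the stated class.

By Borsuk–Ulam, $E(D_x)=E(D_{-x})$ for some $x$ with $x_i=1$. The time $t=s_i-d\in[0,T]$ lies outside the blocks, so $D_{\pm x}(t)=d$ and the two outputs at $t$ agree. However, $D_{\pm x}(t+d\pm\eta)=d\pm\eta$, so the true horizons are $d\pm\eta$. One of the two errors is at least $\eta$. ∎

### 3.2. Convolutional approximation of the prediction horizon

**Definition 2 (Convolutional neural operator).** A *layer with $b$ taps* maps a vector signal $v$ to

$$t\mapsto F\big(v(t+\tau_1),\dots,v(t+\tau_b)\big),$$

where $F$ is continuous and the real offsets $\tau_i$ are fixed. A *pointwise layer* maps $v$ to $F\circ v$. A *network* is a finite composition of layers with scalar input and output. Its *width* is the largest output dimension of a layer.

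The class $\mathcal N(n,b)$ consists of the networks with $n$ layers of $b$ taps and any number of pointwise layers. In a *ReLU network*, the last $F$ is affine and every other $F$ is an affine map followed by $(\cdot)^+$.

Mollification preserves $\mathcal D$, and both network outputs and horizons are continuous under locally uniform convergence of $D$. So the error of a network is unchanged if one admits only continuously differentiable delays, as in [1].

The following is our main result.

**Theorem 2.** *Let $n\ge1$, $b\ge2$, $N=b^n$ and $h=\Delta/(N+1)$. Then*

$$\min_{\hat\Psi\in\mathcal N(n,b)}\mathcal E(\hat\Psi)=\frac h2=\frac{\Delta}{2b^n+2}.\tag{5}$$

*Moreover:*

1. *The minimum is attained by a ReLU network with $n+2$ hidden layers and width at most $(3b-1)q+1$. This network equals $\Psi_N+h/2$ on $\mathcal D$.*
2. *For $n\ge n_0(b,\nu)$, every minimizer has width at least $q$.*

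The lower bound in (5) is a count of samples. The substance of the theorem is that a width independent of $n$ suffices to make optimal use of all $b^n$ samples. A level of height $y$ in the graph of $D$ must be translated by $y$, and we perform this translation one base-$b$ digit at a time. Assumption 2 ensures that at most $q$ unsaturated levels meet at any time and any stage.

To store these levels, let $\gamma:\mathbb R\to\mathbb R^2$ be the $1$-periodic map that is affine between consecutive multiples of $1/3$ and satisfies

$$\gamma(0)=(0,0),\qquad\gamma(\tfrac13)=(1,0),\qquad\gamma(\tfrac23)=(0,1).$$

It sends both saturated values, $0$ and $1$, to the origin.

**Lemma 2.** *Let $X\subset(0,1)$ be finite and contain $\frac13$ and $\frac23$. There are $|X|$ ReLU units on $\mathbb R^2$ with the following property. Every PA function $f$ on $[0,1]$ with breakpoints in $X$ and $f(0)=f(1)=0$ equals $F\circ\gamma$, where $F$ is an affine function of these units. If $g_k\in[0,1]$ are finitely many numbers, at most one of which lies in $(0,1)$, then*

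$$\sum_k f(g_k)=F\Big(\sum_k\gamma(g_k)\Big).\tag{6}$$

The proof is in Appendix B.

*Proof of Theorem 2.*

**Step 1: A recursion over scales.** For later use, we treat two cases together: $(\theta,p)=(1,q)$ and $(\theta,p)=(\frac12,2)$. Let $H_j=hb^{\,n-j}$ for $0\le j\le n$, and define

$$x_{j,k}(t)=\frac{D(t+y_0+\theta kH_j)-y_0}{H_j}-k,\qquad g_{j,k}=\operatorname{sat}(x_{j,k}).$$

Sums over $k$ at level $j$ always range over $0\le k<b^j$.

For $0\le i<b$, put $f_i(x)=\operatorname{sat}(bx-i)$. We have

$$x_{j+1,bk+i}(t)=b\,x_{j,k}(t+i\theta H_{j+1})-i$$

and $f_i\circ\operatorname{sat}=f_i$. Therefore

$$g_{j+1,bk+i}(t)=f_i\big(g_{j,k}(t+i\theta H_{j+1})\big).\tag{7}$$

In both cases, Assumption 2 gives

$$x_{j,k+p}(t)-x_{j,k}(t)\le\theta p(1-\nu)-p\le-1 .$$

Consequently, for fixed $j$ and $t$, each residue class modulo $p$ contains at most one $k$ with $0<g_{j,k}(t)<1$.

**Step 2: Compression to a fixed number of channels.** We keep only the $2p+1$ scalar signals in

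$$z_{j,r}=\sum_{k\equiv r\ (\mathrm{mod}\ p)}\gamma(g_{j,k})\quad(0\le r<p),\qquad \sigma_j=\sum_k g_{j,k}.$$

The functions $\gamma\circ f_i$ and $f_i-\mathrm{id}$ vanish at $0$ and $1$. Their breakpoints in $(0,1)$ are among the $3b-1$ multiples of $1/(3b)$. Lemma 2 gives maps $G_i$ and $R_i$, all affine in the same $3b-1$ units, such that on $[0,1]$

$$\gamma\circ f_i=G_i\circ\gamma,\qquad f_i-\mathrm{id}=R_i\circ\gamma .$$

By Step 1, identity (6) applies within each residue class. Thus (7) yields the closed recursion

$$
\begin{aligned}
z_{j+1,r'}(t)&=\sum_{(i,r):\ br+i\equiv r'\ (\mathrm{mod}\ p)}G_i\big(z_{j,r}(t+i\theta H_{j+1})\big),\\
\sigma_{j+1}(t)&=\sum_{i=0}^{b-1}\Big[\sigma_j+\sum_r R_i(z_{j,r})\Big](t+i\theta H_{j+1}).
\end{aligned}\tag{8}
$$

Lemma 2 also gives $R_*$, using at most three units, with $R_*(\gamma(x))=\operatorname{sat}(qx)-x$ on $[0,1]$. For $(\theta,p)=(1,q)$, we obtain

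$$\Psi_N(D)=\underline D+h\Big[\sigma_n+\sum_rR_*(z_{n,r})\Big].\tag{9}$$

We now count layers. The first hidden layer computes $(x-l/3)^+$ for $l=0,\dots,3$, where $x=(D-y_0)/H_0$. The state $(z_0,\sigma_0)$ is linear in these units, up to the common shift $y_0$, which we add to the offsets of the first tapped layer.

For each $j=0,\dots,n$, one further hidden layer holds $\sigma_j=\sigma_j^+$ and the units of Lemma 2 evaluated at each $z_{j,r}$. This layer is pointwise for $j=0$ and, by (8), has $b$ taps for $j\ge1$. Its width is at most $(3b-1)q+1$. The output layer is (9) plus $h/2$, and Lemma 1 gives $\mathcal E\le h/2$.

**Step 3: The lower bound on the error.** Take any network in $\mathcal N(n,b)$, with offset sets $\mathcal T_1,\dots,\mathcal T_n$. Its output at $t=0$ depends only on the values of $D$ on $\mathcal S=\mathcal T_1+\dots+\mathcal T_n$, and $|\mathcal S|\le N$. Removing $\mathcal S$ from $(\underline D,\overline D)$ leaves at most $N+1$ open intervals.

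Let $(u,v)$ be one of them. For each $c\in(u,v)$, choose a continuous nonincreasing $D$ with

$$D=v\ \text{ on }(-\infty,u],\qquad D(c)=c,\qquad D=u\ \text{ on }[v,\infty).$$

These delays belong to $\mathcal D$, agree on $\mathcal S$, and have $\psi(0)=c$. Hence $\mathcal E\ge(v-u)/2$. Some interval has length at least $h$, which proves (5) and statement 1.

For a minimizer, no interval is longer than $h$. This forces $\mathcal S=\{y_0,\dots,y_{N-1}\}$.

**Step 4: The lower bound on the width.** Consider a minimizer, and rescale time and delays so that $h=1$. Let $m=\lfloor n/2\rfloor$ and

$$\mathcal A=\mathcal T_1+\dots+\mathcal T_m,\qquad\mathcal C=\mathcal T_{m+1}+\dots+\mathcal T_n .$$

By Step 3, $|\mathcal A|=b^m$, $|\mathcal C|=b^{n-m}$, and addition is a bijection from $\mathcal A\times\mathcal C$ onto $\underline D+\{1,\dots,N\}$. Differences within either set are therefore integers. Let $\Lambda$ be the translate of $\mathbb Z$ that contains $\mathcal A$.

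Let $v$ be the output signal of the $m$th tapped layer. Then $v(t)$ is a continuous function of $D|_{t+\mathcal A}$, and the network output at $t$ is a function of $v|_{t+\mathcal C}$. Suppose that $v$ has fewer than $q$ components.

For large $n$, averaging over runs of $q$ consecutive elements gives $a_1<\dots<a_q$ in $\mathcal A$ with

$$a_q-a_1\le\frac{(q-1)N}{|\mathcal A|-q+1}.$$

We next choose $c_1>\dots>c_q$ in $\mathcal C$ such that

$$c_i-c_{i+1}\ge\nu(a_{i+1}-a_i)+2.\tag{10}$$

To do so, start at the top of $\mathcal C$ and descend $\lceil\nu(a_{i+1}-a_i)\rceil+2$ places at step $i$. The total number of places is at most

$$\nu(q-1)\frac{|\mathcal A|}{|\mathcal A|-q+1}\,|\mathcal C|+3q .$$

Since $\nu(q-1)<1$, this is less than $|\mathcal C|$ for $n\ge n_0(b,\nu)$.

Put $d_i=a_i+c_i\in[\underline D+1,\overline D-1]$, $a_{q+1}=\infty$, and

$$\ell_i(s)=\min\{\overline D,\ d_i-1+(1-\nu)(s-a_i)\}.$$

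For $x\in[-1,1]^q$, define samples on $\Lambda$ by

$$
D_x(s)=\begin{cases}\overline D,&s<a_1,\\ d_i+\frac34\nu x_i,&s=a_i,\\ \ell_i(s),&a_i<s<a_{i+1}.\end{cases}
$$

They lie in $[\underline D,\overline D]$. We have $D_x(a_i)\ge\ell_i(a_i)$, and (10) gives $\ell_i(a_{i+1})\ge d_{i+1}+1\ge D_x(a_{i+1})$ for $i<q$. Hence consecutive samples increase by at most $1-\nu$.

By Borsuk–Ulam, there is an $x$ with $x_i=1$ such that $D_x$ and $D_{-x}$ give the same $v(0)$. Consider the time $t=-c_i$. For $c\in\mathcal C\setminus\{c_i\}$, the value $v(t+c)$ reads the set $\mathcal A+c-c_i$. By uniqueness of sums, this set lies in $\Lambda\setminus\mathcal A$, where $D_x=D_{-x}$. So the two network outputs at $t$ agree, however the samples are interpolated.

Interpolate $D_{\pm x}$ linearly, after adding the node $(a_i\pm\frac34,\ d_i\pm\frac34)$. The segment between $a_i$ and this node has slope exactly $1-\nu$. The rest of that cell therefore has slope at most $1-\nu$, and both interpolants belong to $\mathcal D$. Their horizons at $t$ are $d_i\pm\frac34$. Thus $\mathcal E\ge\frac34$, which contradicts $\mathcal E=\frac12$. ∎

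For $b=2$ and $z=(\alpha,\beta)$, the maps in (8) can be taken as

$$
\begin{aligned}
G_0(z)&=\big(2\min\{\alpha,1-\alpha-\beta\},\ (2\alpha-1)^+\big),\\
G_1(z)&=\big((2\beta-1)^+,\ 2\min\{\beta,1-\alpha-\beta\}\big),\\
R_0(z)&=-R_1(z)=\tfrac13\big(\alpha+\beta+\min\{\alpha,\beta\}\big).
\end{aligned}
$$

The same maps are used at every scale. Only the dilation changes.

Suppose one also imposes a common bound $\dot D\ge-\Omega$, with $\Omega>0$. The lower bound in (5) then persists with the factor $\Omega/(\Omega+2)$. To see this in Step 3, let $c$ be the midpoint of $(u,v)$ and $\eta=\frac{(v-u)\Omega}{2(\Omega+2)}$. Let $D$ fall linearly from $c+\eta$ to $c-\eta$, either on $[u,c-\eta]$ or on $[c+\eta,v]$. The two horizons are $c\mp\eta$.

On this smaller class, all signals in our network are uniformly Lipschitz. Replacing taps by narrow averaging kernels, and ReLU by a rescaled softplus, then changes the output uniformly by as little as desired. This gives layers with integral kernels and a smooth activation, as in [1, Definition 3], at the same width and depth.

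### 3.3. Approximation with size independent of the rate bound

By Theorem 2, networks of optimal depth must widen as $\nu\to0$. A second pass through the scales removes this growth.

**Theorem 3.** *There is an absolute constant $C_0$ such that, for all $n\ge1$ and all $\underline D,\overline D,\nu$ as above, some ReLU network in $\mathcal N(2n,2)$ equals $\Psi_{2^n}$ on $\mathcal D$, has width at most $C_0$, and has at most $C_0n$ layers.*

The rate bound now affects only the values of the weights.

**Corollary 1.** *For $0<\epsilon\le\Delta/10$, the least number of nonzero weights in a ReLU network of Definition 2 with $\mathcal E\le\epsilon$ is $\Theta(\log(\Delta/\epsilon))$, with absolute constants.*

Indeed, the upper bound follows from Theorem 3 and Lemma 1. A network with $P$ nonzero weights has at most $P$ active taps in total, so each output value reads at most $2^P$ samples. The argument of Step 3 then gives $\epsilon\ge\Delta/(2^{P+1}+2)$.

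*Proof of Theorem 3.* We use two standard facts.

- A PA map on a compact polyhedron extends to a PA map on the ambient space. If it is injective, its image is a compact polyhedron and its inverse is PA [14].
- Every PA map on $\mathbb R^d$ is computed exactly by a feedforward ReLU network [15, Theorem 2.1].

Hence any fixed PA map on a compact polyhedron costs a fixed number of pointwise layers of fixed width.

**Step 1: Half of the translation, from coarse to fine.** Let $N=2^n$. Run (8) with $b=2$ and $(\theta,p)=(\frac12,2)$, which takes a fixed width. Define $e_{n,k}=\operatorname{sat}(q\,g_{n,k})$ and

$$e_{j-1,k}(t)=\tfrac12\big[e_{j,2k}(t)+e_{j,2k+1}(t+H_j/2)\big].\tag{11}$$

For $r\in\{0,1\}$, let $v_{j,r}=\sum_{k\equiv r\ (\mathrm{mod}\ 2)}e_{j,k}$. By (6),

$$v_{n,r}=\sum_{k\equiv r}g_{n,k}+R_*(z_{n,r}).$$

The sum on the right is the term $i=r$ in the last update of $\sigma$ in (8). So $v_{n,0}$ and $v_{n,1}$ are available.

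Unrolling (11), with $s_k=t+y_0+kH_j/2$, gives

$$e_{j,k}(t)=2^{j-n}\sum_{i=0}^{2^{n-j}-1}\operatorname{sat}\Big(\frac qh\big[t-kH_j/2-\phi(s_k+ih)\big]\Big).\tag{12}$$

In particular, $\Psi_N(D)=\underline D+Nh\,v_{0,0}$. It remains to compute $v_{j-1}$ from $v_j$.

**Step 2: The other half, from fine to coarse.** We have $H_jx_{j,k}=t-kH_j/2-\phi(s_k)$ and $s_k\le s_k+ih\le s_{k+2}$. Since $\phi$ is increasing, each bracket in (12) lies between $H_j(x_{j,k+2}+1)$ and $H_jx_{j,k}$.

Let $w=w(t)\in[-h,H_0]$ be the zero of the strictly decreasing function $w\mapsto D(t+y_0+w/2)-y_0-w$. Then $x_{j,k}$ has the sign of $w-kH_j$. Consequently,

$$e_{j,k}=1\ \text{ if }k\le w/H_j-2,\qquad e_{j,k}=0\ \text{ if }k\ge w/H_j.\tag{13}$$

In each parity class, the sequence $e_{j,k}$ thus consists of ones, then at most one fractional entry, then zeros. If such a sequence has sum $v$, its alternating sum is

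$$\operatorname{tri}(v):=\operatorname{dist}(v,2\mathbb Z).$$

Therefore (11) becomes

$$v_{j-1,r}(t)=\frac14\sum_{i=0}^1\big[v_{j,i}+(-1)^r\operatorname{tri}(v_{j,i})\big](t+iH_j/2).\tag{14}$$

This is a two-tap update. We must still evaluate $\operatorname{tri}$ at a fixed cost per stage, although its argument can be large.

**Step 3: Evaluation of the triangle wave.** Counting terms in (13) gives $|v_{j,r}-w/(2H_j)|\le2$ for $j\ge1$. With $\rho=v_{n,0}/N\in[0,\frac12]$, it follows that

$$|v_{j,r}-2^j\rho|\le4 .$$

Let $\mathcal L=\gamma(\mathbb R)$, the boundary of a triangle. The formula $\Theta(\gamma(x),\delta)=\operatorname{tri}(2x+\delta)$ defines a fixed PA map on $\mathcal L\times[-4,4]$, and

$$\operatorname{tri}(v_{j,r})=\Theta\big(\gamma(2^{j-1}\rho),\ v_{j,r}-2^j\rho\big).$$

So it suffices to produce $\gamma(2^{j-1}\rho)$ in the order $j=n,\dots,1$.

For this, consider the PA self-map of $\mathcal L\times[0,1]^2$ given by

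$$\Sigma(\gamma(x),\zeta)=\big(\gamma(2x),\ \tfrac34\gamma(x)+\tfrac14\zeta\big).$$

Its first component determines $x$ modulo $\frac12$. Inspection of $[0,\frac16]$, $[\frac16,\frac13]$ and $[\frac13,\frac12]$ shows that $|\gamma(x)-\gamma(x+\frac12)|_\infty\ge\frac12$. Since $\frac34\cdot\frac12>\frac14$, the second component distinguishes the two candidates for $\gamma(x)$, and then determines $\zeta$. Hence $\Sigma$ is injective and has a PA inverse on its image.

Apply $\Sigma$ pointwise $n-1$ times to $(\gamma(\rho),0)$. Then apply $\Sigma^{-1}$ once between successive updates (14), carrying $\rho$ along. This supplies the phases in the required order. The whole computation consists of $O(n)$ pointwise blocks of fixed size and $2n$ two-tap updates. ∎

## 4. Exponential stability of the closed loop

We now use either network, without the centering bias $h/2$, in the controller (2). The proof is a standard small-gain argument; see [16] for this approach to delay robustness of predictors.

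**Theorem 4.** *Let $D_1,D_2\in\mathcal D$ be continuously differentiable. Let $A-LC$ be Hurwitz, and let $\|e^{(A+BK)t}\|\le M_0e^{-\lambda t}$ for $t\ge0$, with $\lambda>0$. Take $\hat\psi=\Psi_{2^n}(D_1)$ and $h=\Delta/(2^n+1)$, where*

$$\mu:=M_0\|BK\|\big(\|A\|+\|BK\|\big)h<\lambda .\tag{15}$$

*Then (2) uses no future inputs. Moreover, there are $M,c>0$ such that, for all bounded measurable initial histories and all $t\ge0$,*

$$|Z(t)|+|\xi(t)|+|U(t)|\le Me^{-ct}\,\Gamma_0,$$

*where $\Gamma_0=|\xi(0)|+\sup_{[-\overline D,0]}|Z|+\sup_{[-2\overline D,0)}|U|$.*

*Proof.*

**Step 1: Reduction to a short delay.** Lemma 1 gives $\hat\psi\le\psi$, so $\phi_1(s)\le t$ throughout the integrals in (2). Integrate the differential equations and take the argument of $U$ as the integration variable. Since $\phi_1'\ge\nu$, the closed loop becomes a linear Volterra system with locally bounded kernels. It has a unique solution, bounded on $[0,3\overline D]$ by a constant times $\Gamma_0$.

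For $t\ge\overline D$, the error $\tilde\xi(t)=Z(\phi_2(t))-\xi(t)$ obeys $\dot{\tilde\xi}=\phi_2'(A-LC)\tilde\xi$. It decays exponentially because $\phi_2(t)\ge t-\overline D$. Variation of constants gives

$$U(t)=KZ(t+\hat\psi(t))-Ke^{A(\hat\psi(t)+D_2(t))}\tilde\xi(t).\tag{16}$$

Put $t=\phi_1(s)$, so that $s=t+\psi(t)$. For $s\ge2\overline D$,

$$\dot Z(s)=AZ(s)+BKZ(s-\delta(s))+d(s).\tag{17}$$

Here $0\le\delta(s)\le h$ by Lemma 1, and $|d(s)|\le M_1e^{-c_1s}\Gamma_0$ for some $M_1,c_1>0$.

**Step 2: A weighted estimate.** For $s\ge3\overline D$, rewrite (17) as

$$\dot Z(s)=(A+BK)Z(s)-BK\int_{s-\delta(s)}^s\dot Z(\tau)\,d\tau+d(s),$$

and bound the integrand by (17). By (15), we can choose $0<c<c_1$ with $\mu e^{2ch}<\lambda-c$. Variation of constants shows that $W(t)=\sup_{0\le s\le t}e^{cs}|Z(s)|$ satisfies

$$W(t)\le M_2\Gamma_0+\frac{\mu e^{2ch}}{\lambda-c}\,W(t)$$

for a constant $M_2$. So $W$ is bounded by a constant times $\Gamma_0$. The bounds on $\xi$ and $U$ follow from the decay of $\tilde\xi$ and from (16). ∎

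## 5. Numerical example

We evaluate our bounds for the example of [1]. No training or simulation is involved. The plant and gains are

$$A=\begin{bmatrix}0&1\\1&2\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&-1\end{bmatrix},\quad K=\begin{bmatrix}-4&-4\end{bmatrix},\quad L=\begin{bmatrix}-4\\-8\end{bmatrix}.$$

*Delay class:* The training delays of [1] satisfy $D\le13.3$ and $\dot D\le0.9$ for $t\ge0$. We take $\overline D=13.3$, $\nu=0.1$ and any $\underline D\in(0,\overline D)$. Then $q=10$, and the two-tap network of Theorem 2 has at most $51$ channels.

| Tapped layers $n$ | Hidden layers | Error bound for all $D\in\mathcal D$ and all $t$ |
|---|---|---|
| 11 | 13 | $3.3\times10^{-3}$ |
| 16 | 18 | $1.1\times10^{-4}$ |
| 20 | 22 | $6.4\times10^{-6}$ |

The FNO of [1] has $64$ channels and $32$ modes, and is trained on a five-parameter family over $[0,12]$. Theorem 1 concerns full smoothness classes and does not rule out small FNOs for such a family.

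*Closed loop:* With $J=A+BK+I$, we have $J^2=-2I$. Hence

$$e^{(A+BK)t}=e^{-t}\Big(I\cos\sqrt2t+\frac{J}{\sqrt2}\sin\sqrt2t\Big).$$

Its Frobenius norm is at most $\sqrt6\,e^{-t}$. Since $\|A\|=1+\sqrt2$ and $\|BK\|=4\sqrt2$, condition (15) holds whenever $h\le1/112$. For $n=11$, we have $h<0.0065$. Eleven tapped layers therefore give global exponential stability for every pair of continuously differentiable delays in this class.

## 6. Conclusion

For bounded delays with $\dot D\le1-\nu$, whether a neural prediction horizon must grow with the time window depends on the architecture. FNOs and DeepONets must grow at least linearly. Convolutional operators need not grow at all, and their optimal error with $n$ layers of $b$ taps is exactly $\Delta/(2b^n+2)$. The resulting networks are explicit and have logarithmic size. Our results assume exact arithmetic and do not address whether training finds such networks. The convolutional lower bounds cover finitely many fixed taps, and not general integral kernels or input-dependent offsets.

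## Appendix A. Proof of Lemma 1

Fix $t$ and write $\psi=\psi(t)$. We have

$$D(t+y_k)-y_k=\phi(t+\psi)-\phi(t+y_k).$$

This is nonpositive when $y_k\ge\psi$, and at least $\nu(\psi-y_k)$ otherwise.

Let $m$ be the number of indices $k\in\{0,\dots,N-1\}$ with $y_k<\psi$. Then

$$\underline D+mh\le\psi\le\underline D+(m+1)h .$$

Only $m$ terms of (3) are nonzero, so $\Psi_N(D)(t)\le\underline D+mh\le\psi$.

If $m=0$, the lower bound is immediate. Otherwise, since $q\nu\ge1$, the first $m-1$ terms equal one and the next is at least $(\psi-y_{m-1})/h$. As $y_{m-1}=\underline D+mh$, summing gives $\Psi_N(D)(t)\ge\psi-h$. ∎

## Appendix B. Proof of Lemma 2

On the plane with coordinates $(\alpha,\beta)$, put

$$\lambda_0=\lambda_3=1-\alpha-\beta,\qquad\lambda_1=\alpha,\qquad\lambda_2=\beta .$$

These are the barycentric coordinates of the triangle traced by $\gamma$. Take $\alpha^+$ and $\beta^+$ as the first two units. They equal $\alpha$ and $\beta$ on the triangle.

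For each $x_0\in X\cap(\frac i3,\frac{i+1}3)$, let $u$ and $v$ be the multiples of $\lambda_i$ and $\lambda_{i+1}$ that equal one at $\gamma(x_0)$. Add the unit $(u-v)^+$. Along $\gamma$, the function

$$\min\{u,v\}=u-(u-v)^+$$

is the tent on $[\frac i3,\frac{i+1}3]$ with peak at $x_0$. It vanishes on the other two edges, because one of $u,v$ vanishes on each.

Subtracting multiples of these tents from $f$ removes all breakpoints except $\frac13$ and $\frac23$. The remainder vanishes at $0$ and $1$, so it is a linear combination of the two coordinates of $\gamma$. This gives $F$.

Finally, $F(0,0)=f(0)=0$, and both $f$ and $\gamma$ vanish on $\{0,1\}$. Each sum in (6) therefore has at most one nonzero term, and (6) follows. ∎
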